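# A ROW-WISE STABILITY ANALYSIS OF SVQB WITH NO BOUND ON THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stathopoulos and Wu proved that one pass of their SVQB method loses orthogonality by at most $O(\epsilon\kappa(W)^2)$. Later guarantees of orthogonality for iterated Gram matrix methods in working precision require $\epsilon\kappa(W)<1$. We analyze $k$ passes of SVQB on an arbitrary nonzero $W$, with column scaling in the first pass at most and a relative eigenvalue threshold $\theta\le1/4$ of order $k^2\epsilon$. Up to rounding level, the output spans the range of a matrix $\tilde W$ each of whose rows is relatively close to the same row of $W$. All its singular values are determined by those of $\tilde W$ within a factor of two, and its loss of orthogonality is $O(\theta+\theta^k\kappa(\tilde W)^2)$. Consequently, only the row-normalized matrix needs to have full numerical rank. For one pass of the unmodified method followed by normalization, we replace $\kappa^2$ by $\sigma_1^2/(\sigma_{m-1}\sigma_m)$. Finally, we give a variant with three synchronization points that is row-wise stable and orthonormal to $O(\epsilon)$ regardless of rank and conditioning. All constants are polynomial in the dimensions, $\epsilon$ is assumed small compared with them, and overflow and underflow are excluded.

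**Key words.** orthogonalization, SVQB, Gram matrix, row-wise backward error, synchronization

**AMS Subject Classification.** 65F25, 65G50

## 1. Introduction.

Block iterative methods repeatedly need an orthonormal basis for the columns of a tall matrix $W\in\Re^{n\times m}$. On parallel computers it is attractive to obtain this basis from $W^TW$, which takes one global sum. The SVQB method of Stathopoulos and Wu [14] does so through an eigendecomposition in which the small eigenvalues are raised to a threshold. It is used, for instance, in LOBPCG [6].

Let $\epsilon$ be the unit roundoff. The main theorem of [14], Theorem 4.1, states that the computed basis satisfies

$$\|I-Q^TQ\|\le c\,\min(\epsilon\kappa(W)^2,1),\tag{1.1}$$

with $c$ depending on $n$ and $m$. For $\kappa(W)>\epsilon^{-1/2}$ the method has to be repeated. Theorem 4.6 of [14] then gives $\kappa(Q)=O(\sqrt\epsilon\,\kappa(W))$ under two hypotheses. One is a wide gap in the singular values. The other is that the smallest singular value of the *output* is not much below that of $W$.

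For related methods, these hypotheses have since been replaced by the condition that $\epsilon\kappa(W)$ be small [8, 11]. That condition cannot be avoided in a normwise analysis, because a perturbation of norm $\epsilon\|W\|$ may otherwise destroy the rank. Yet Table 4.3 of [14] shows SVQB converging steadily from $\kappa(W)=2\cdot10^{49}$ in double precision.

In this paper we analyze the iteration with no assumption on $\kappa(W)$. We raise the relative threshold to a value $\theta\le 1/4$ of order $k^2\epsilon$, and we do not rescale columns after the first pass. Our main result, Theorem 4.3, is that $k$ passes produce

$$Q=(I+F)\tilde WT,\qquad \|I-Q^TQ\|\le\min\Big(2\theta+2\theta^k\frac{\|W\|^2}{\sigma_m(\tilde W)^2},\ 1\Big).\tag{1.2}$$

Here $T$ is nonsingular, $\|F\|=O(k^2\epsilon)$, and *each row* of $\tilde W$ has relative distance $O(k\epsilon)$ from the same row of $W$. For $k=1$ this gives a bound of the form (1.1). For larger $k$ it proves convergence far beyond $\kappa(W)=1/\epsilon$, provided the row-normalized matrix has full numerical rank. The main difficulty is that every pass can magnify a short row by $\theta^{-1/2}$, and later errors are proportional to the magnified row. We show that the errors of the passes nevertheless only add up.

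Section 2 reviews the known bounds, and section 3 describes one pass in floating point. Section 4 first sharpens the bounds of [14] for the unmodified method with normalized output, then proves (1.2), and shows that a rank condition is needed for convergence. Section 5 gives a variant that needs no rank condition and has three synchronization points.

## 2. Orthogonalization methods.

We write $\|\cdot\|$ for the 2-norm, $\sigma_1\ge\dots\ge\sigma_m$ for singular values, and $\preceq$ for the semidefinite order. The vector of the Euclidean lengths of the rows of $X$ is $r(X)$, and such vectors are compared entrywise. For matrices with $m$ columns we use throughout that

$$r(XN)\le\|N\|\,r(X),\qquad r(E)\le\alpha\,r(X)\ \Rightarrow\ \|E\|\le\alpha\|X\|_F\le\alpha\sqrt m\,\|X\|.$$

We call a computed basis *row-wise stable* if $Q=(I+F)\tilde WT$ with $T$ nonsingular, $\|F\|=O(\epsilon)$ and $r(\tilde W-W)\le O(\epsilon)\,r(W)$. This is a mixed forward-backward property: $\mathrm{span}(Q)$ makes an angle $O(\epsilon)$ with $\mathrm{span}(\tilde W)$. It matters when rows have very different weights, since a normwise error can erase the short rows. As in [14], we are interested in the basis and not in the small factor.

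Householder QR is normwise stable for every input, and so is its one-reduction form TSQR [5]. With column pivoting and row pivoting or sorting, Householder QR has a row-wise backward error bound [12, 4]. That bound contains a growth factor which is usually small, but whose general estimate is $\sqrt n(1+\sqrt2)^{m-1}$. The standard pivoted algorithm also synchronizes at every column.

Cholesky QR applied twice is orthonormal to $O(\epsilon)$ when $\epsilon\kappa^2$ is small [17]. Fukaya et al. [8] precede it by a shifted pass, which reduces $\kappa$ by a factor $O(\sqrt\epsilon)$, and so cover the range where $\epsilon\kappa$ is small. This is the closest earlier result. We take from it the idea of a regularization that dominates the error in the Gram matrix. The constants were improved in [7]. Liu and Fasi [11] consider repeated shifted and eigenvalue-based passes in mixed precision, and their theorem for a shifted pass assumes $6m^2\epsilon\kappa<1$. Randomized rank-revealing Cholesky QR [2] handles larger $\kappa$ by truncation, with normwise guarantees. Rump's iteration for inverses [13] goes beyond $1/\epsilon$ by using extra-precise products.

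For SVQB itself, a triangular relative is studied in [18]. The recent block analysis of Wang, Guo and Xie [16] assumes that $\epsilon\kappa^2$ is small in every block. Carson, Ma and Shao [3, Theorem 1] observe, for a Gram-based SVD, that a *single* multiplication by the scaled eigenvectors has a small row-wise backward error. This is (3.2) below. We know of no such result for several passes.

## 3. The SVQB method.

We state the method of [14] with its relative threshold as a parameter $\theta\le1/4$, taken to be a power of two. The original method uses step 2 and $\theta=\epsilon$.

**ALGORITHM 3.1.** $Q=\mathrm{SVQB}(W)$

1. $S'=W^TW$
2. $S=\Omega S'\Omega$, with $\Omega=\mathrm{diag}(S')^{-1/2}$ (scaled pass) or $\Omega=I$ (unscaled pass)
3. Compute the eigenvectors $\hat U$ and eigenvalues $\hat\Lambda$ of $S$
4. $\lambda=\max_j\hat\Lambda_{jj}$, $\ \tau=\theta\lambda$, $\ \Lambda_{jj}=\max(\hat\Lambda_{jj},\tau)$
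5. $Q=W(\Omega\hat U\Lambda^{-1/2})$

We assume standard binary floating point arithmetic without overflow or underflow, and conventional matrix products [10]. For the eigensolver we make the usual assumption [1, §4.7]: there is an exactly orthogonal $U$ with

$$\|\hat U-U\|\le p\epsilon,\qquad\|U\hat\Lambda U^T-S\|\le p\epsilon\|S\|,$$

where $p=p(m)$ is a polynomial. The SVD in section 5 is assumed to satisfy the analogous bounds [1, §4.9]. We set

$$\gamma=\big(p+2(m+4)\sqrt m\big)\epsilon,\qquad\eta=4(n+1)m\epsilon+4\sqrt m\,\gamma,\qquad\omega=\eta/\theta,\tag{3.1}$$

and assume $n\ge m$ and $\eta\le1/100$.

**LEMMA 3.1.** *Apply one pass to a nonzero matrix with $m$ columns and at most $2n$ rows. Let $X$ be the exact product of this matrix and the computed $\Omega$. Put $T=U\Lambda^{-1/2}$ and $M=U\Lambda U^T$. Then the computed $Q$ satisfies*

$$Q=\bar XT,\qquad r(\bar X-X)\le\gamma\,r(X),\tag{3.2}$$

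$$\|U\hat\Lambda U^T-\bar X^T\bar X\|\le\eta\lambda,\qquad\big|\lambda-\|X\|^2\big|\le\eta\|X\|^2.\tag{3.3}$$

*Moreover, with $K=M-\bar X^T\bar X$,*

$$Q^TQ+T^TKT=I,\quad\|T\|^2\le\tau^{-1},\quad-\omega\tau I\preceq K\preceq(1+2\omega)\tau I,\quad1-\eta\le\|Q\|^2\le1+\omega.\tag{3.4}$$

*Proof.* The standard bounds for products [10, §3.5] give

$$|S-X^TX|\le1.01(2n+2)\epsilon|X|^T|X|,\qquad Q\Lambda^{1/2}=X\hat U+E,\quad|E|\le1.01(m+4)\epsilon|X||\hat U|.$$

Thus $\bar X=X+(X(\hat U-U)+E)U^T$ satisfies (3.2).

Relative to $\|X\|^2$, the error in $S$ is at most $2.02(n+1)m\epsilon$, the error of the eigensolver is at most $1.01p\epsilon$, and $\|\bar X^T\bar X-X^TX\|$ is at most $2.01\sqrt m\gamma$. These sum to at most $0.8\eta$, which gives (3.3).

By (3.3), $\hat\Lambda\succeq-\eta\lambda I$, so $0\preceq\Lambda-\hat\Lambda\preceq(\tau+\eta\lambda)I$. Since $\eta\lambda=\omega\tau$, the bounds on $K$ follow. The identity in (3.4) is $T^TMT=I$, and it yields $\|Q\|^2\le1+\omega$. Finally, by (3.3) the column of $Q$ belonging to $\lambda$ has squared length at least $1-\eta$. □

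We also use the following consequence of the Courant–Fischer theorem, applied to the quotient $\|Zy\|^2/y^TMy$. For any $Z$ and $b>0$,

$$T^TMT=I,\quad M\preceq Z^TZ+bI\quad\Longrightarrow\quad\sigma_j(ZT)^{-2}\le1+b\,\sigma_j(Z)^{-2}.\tag{3.5}$$

## 4. Stability analysis of the SVQB.

We begin with one pass, where scaling and the original threshold are both allowed. Let $Q'$ be $Q$ with its columns normalized. This is the matrix on which a following scaled pass operates.

**THEOREM 4.1.** *In the setting of Lemma 3.1, let $m\ge2$ and $s_j=\sigma_j(\bar X)/\sqrt\lambda$, and assume $s_m>0$. Put $\rho=\max_j\min(s_j,\eta/s_j)$, so that $\rho\le\sqrt\eta$. Then*

$$\|I-Q'^TQ'\|\le m\,\min\Big(\frac{\eta}{s_{m-1}s_m},1\Big),\tag{4.1}$$

$$\kappa(Q')\le\sqrt m\,\Big(2+\frac{9\rho}{s_m}\Big),\qquad\kappa(Q)^2\le(1+\omega)\Big(1+\frac{\theta+2\eta}{s_m^2}\Big).\tag{4.2}$$

*Proof.* By homogeneity take $\lambda=1$. Let $Y=\bar XU$, with columns $y_j$, and let $N=\mathrm{diag}(\|y_j\|)$. Then $Q'=YN^{-1}$ and $\|Y^TY-\hat\Lambda\|\le\eta$.

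For $i\ne j$ we have $|y_i^Ty_j|\le\eta$. The product $\|y_i\|^2\|y_j\|^2$ is at least a $2\times2$ principal minor of $Y^TY$, which by interlacing is at least $s_{m-1}^2s_m^2$. Summing the off-diagonal entries in a row of $Q'^TQ'$ gives (4.1).

Split the indices into $g=\{j:\hat\Lambda_{jj}\ge2\eta\}$ and its complement $b$. On the first set,

$$Y_g^TY_g\succeq\hat\Lambda_g-\eta I\succeq(\hat\Lambda_g+\eta I)/3\succeq N_g^2/3.$$

If $z$ is supported on $b$, then $\|Y^TYz\|\le3\eta\|z\|$. The definition of $\rho$ gives $s_j^2\le\rho^2(1+s_j^4/\eta^2)$ for every $j$, and hence

$$\|Yz\|^2\le\rho^2\big(\|z\|^2+\|Y^TYz\|^2/\eta^2\big)\le10\rho^2\|z\|^2.$$

So $\|N_b\|\le\|Y_b\|\le\sqrt{10}\rho$. For arbitrary $z$ we obtain

$$\|Nz\|\le\sqrt3\,\|Y_gz_g\|+\sqrt{10}\rho\|z\|\le\sqrt3\,\|Yz\|+9\rho\|z\|\le(2+9\rho/s_m)\|Yz\|.$$

Together with $\|Q'\|\le\sqrt m$, this bounds $\kappa(Q')$. The bound on $\kappa(Q)$ follows from (3.4) and (3.5). □

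If $2\sqrt m\gamma\kappa(X)\le1$, each $s_j$ is within a factor of three of $\sigma_j(X)/\|X\|$. Otherwise $\epsilon\kappa(X)$ is bounded below by a constant depending on $m$. In both cases (4.1) replaces $\kappa^2$ in (1.1) by the ratio $\sigma_1^2/(\sigma_{m-1}\sigma_m)$ of $X$. An analogous product of two condition numbers arises for classical Gram-Schmidt; cf. [9].

The bounds (4.2) need no gap. They also show that a gap helps: if every $s_j$ is either of order one or $O(\epsilon)$, then $\rho=O(\epsilon)$, and a pass gains a factor $\epsilon$ instead of $\sqrt\epsilon$.

To treat several passes, we must move an error in the output of a pass back to its input. Multiplying it by $T^{-1}$ may cost a factor $\theta^{-1/2}$ in the row-wise bound. The next lemma avoids this by turning the harmful part of the error into a small multiplicative perturbation on the left.

**LEMMA 4.2.** *Let $Q=ZT$, and let $K$ be an $m\times m$ matrix such that $H=Q^TQ+T^TKT$ is nonsingular. Let $\Delta$ satisfy $f=\|\Delta\|\|H^{-1}\|\|Q\|<1$. Then there are $F$ and $N$ with*

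$$Q+\Delta=(I+F)(Z+\Delta N)T,\qquad\|F\|\le f,\qquad\|N\|\le\frac{\|H^{-1}\|\|T\|\|K\|}{1-f}.$$

*Proof.* Put $\Gamma=\Delta H^{-1}$ and $F=\Gamma Q^T$. Then $\Delta=\Gamma H=FQ+\Gamma T^TKT$, so

$$Q+\Delta=(I+F)ZT+\Gamma T^TKT.$$

From $(I+F)\Gamma=\Gamma(I+Q^T\Gamma)$ and $\|Q^T\Gamma\|\le f$ we get $\Gamma=(I+F)\Gamma(I+Q^T\Gamma)^{-1}$. The claim follows with $N=H^{-1}(I+Q^T\Gamma)^{-1}T^TK$. □

For a pass of SVQB, $H=I$ and $\|N\|$ is at most about $\sqrt\tau$. This cancels the factor $\|T\|\le1/\sqrt\tau$ by which the pass can lengthen a row.

**THEOREM 4.3.** *Let $W\in\Re^{n\times m}$ be nonzero, of any rank. Let $Q$ be computed from $W$ by $k$ unscaled passes with*

$$100k^2\eta\le\theta\le1/4.$$

*Then there are $\tilde W$, $F$ and a nonsingular $T$ such that*

$$Q=(I+F)\tilde WT,\qquad r(\tilde W-W)\le2k\gamma\,r(W),\qquad\|F\|\le3k^2\sqrt m\,\gamma.\tag{4.3}$$

*With $t_j=\theta^{-k/2}\sigma_j(\tilde W)/\|W\|$, we also have*

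$$0.6\min(t_j,1)\le\sigma_j(Q)\le1.1\min(t_j,1),\qquad j=1,\dots,m,\tag{4.4}$$

$$\|I-Q^TQ\|\le\min(2\theta+2t_m^{-2},\,1).\tag{4.5}$$

*If the first pass is scaled, the same holds with $W\Omega$ in place of $W$.*

*Proof.* We use only the relations of Lemma 3.1. These are homogeneous, so we may take $\|W\|=1$. Let $X_0=W,X_1,\dots,X_k=Q$ be the computed iterates, and give the index $l$ to the quantities of the pass $X_{l+1}=\bar X_lT_l$. The hypothesis, (3.1), (3.3) and (3.4) imply

$$\omega\le\frac{0.01}{k^2},\qquad4\sqrt m\gamma\le\eta\le\frac{0.0025}{k^2},\qquad e^{-0.03/k}\le\lambda_l\le e^{0.03/k}.$$

*Backward error.* Going down from $\tilde X_k=X_k$, we construct $\tilde X_l$ and $F_l$ such that

$$\tilde X_{l+1}=(I+F_l)\tilde X_lT_l,\qquad r(\tilde X_l-X_l)\le\alpha_l\,r(X_l),\qquad\|F_l\|\le f_0.\tag{4.6}$$

Here $f_0=2.02k\sqrt m\gamma\le0.002/k$, $\alpha_k=0$ and $\alpha_l=\gamma+e^{0.03/k}\alpha_{l+1}$. Note that $\alpha_l\le e^{0.03}k\gamma\le2k\gamma$.

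Given $\tilde X_{l+1}$, apply Lemma 4.2 with $Z=\bar X_l$, $T=T_l$, $K=K_l$ and $\Delta=\tilde X_{l+1}-X_{l+1}$. By (3.4), $H=I$ and $f\le2k\gamma\sqrt m\|X_{l+1}\|^2\le f_0$. Set $\tilde X_l=\bar X_l+\Delta N$. Since $r(X_{l+1})\le(1+\gamma)\|T_l\|\,r(X_l)$ and $\|T_l\|^2\|K_l\|\le1+2\omega$,

$$r(\tilde X_l-\bar X_l)\le\frac{(1+\gamma)(1+2\omega)}{1-f_0}\,\alpha_{l+1}\,r(X_l)\le e^{0.03/k}\alpha_{l+1}\,r(X_l).\tag{4.7}$$

With (3.2) this establishes (4.6). Now take $\tilde W=\tilde X_0$, $T=T_0\cdots T_{k-1}$ and $I+F=(I+F_{k-1})\cdots(I+F_0)$. Then $\|F\|\le(1+f_0)^k-1\le3k^2\sqrt m\gamma$, and (4.3) is proved.

*Singular values.* By (4.7), $\|\tilde X_l-\bar X_l\|\le(k\eta/2)\|X_l\|$. Both $\|X_l\|$ and $\|\bar X_l\|$ are at most $1.01\sqrt{\lambda_l}$, so the Gram matrices of $\tilde X_l$ and $\bar X_l$ differ by at most $2k\eta\lambda_l$. Hence (3.4) gives

$$M_l\preceq\tilde X_l^T\tilde X_l+(\theta+4k\eta)\lambda_lI\preceq\tilde X_l^T\tilde X_l+e^{0.07/k}\theta I.$$

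Fix $j$ and let $\varphi_l=\sigma_j(\tilde X_l)^{-2}\in(0,\infty]$. From (3.5) and (4.6),

$$\varphi_{l+1}\le(1-f_0)^{-2}\big(1+e^{0.07/k}\theta\varphi_l\big)\le e^{0.08/k}(1+\theta\varphi_l).$$

As $\theta\le1/4$, it follows that

$$\varphi_l\le1.5+1.1\,\theta^l\varphi_0,\qquad0\le l\le k.\tag{4.8}$$

Since $\theta^k\varphi_0=t_j^{-2}$, this proves the lower bound in (4.4). In the other direction, (4.6) gives

$$\sigma_j(\tilde X_{l+1})\le(1+f_0)(\theta\lambda_l)^{-1/2}\sigma_j(\tilde X_l)\le e^{0.02/k}\theta^{-1/2}\sigma_j(\tilde X_l).$$

With $\|Q\|^2\le1.01$, this proves the upper bound.

*Orthogonality.* Take $l=k-1$ and $j=m$. Here $\tilde X_l=\bar X_l$, because $\alpha_k=0$. By (3.4),

$$\sigma_m(\bar X_l)^2\le\lambda_{\min}(M_l)+\omega\tau_l\le1.01\lambda_{\min}(M_l).$$

Therefore

$$\|I-Q^TQ\|=\|T_l^TK_lT_l\|\le\frac{1.02\,\theta\lambda_l}{\lambda_{\min}(M_l)}\le1.1\,\theta\varphi_{k-1},$$

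which is at most $2\theta+2t_m^{-2}$ by (4.8). The bound by 1 holds because $0\preceq Q^TQ\preceq1.01I$. □

Thus $k$ passes in floating point have, up to a factor of two, the singular values of one *exact* pass with threshold $\theta^k$ applied to $\tilde W$. This is so even when $\theta^k$ is far below $\epsilon^2$. Because (4.4) is two-sided, the rate cannot be improved. The errors in (4.3) contain no growth factor and do not depend on $n$.

To state the result in terms of the input alone, we need a perturbation lemma.

**LEMMA 4.4.** *Let $r(\tilde W-W)\le\alpha\,r(W)$. Write some set of at least $m$ nonzero rows of $W$ as $DA$, where $A$ has unit rows and $D$ is positive diagonal with smallest entry $d$. If $2\sqrt m\,\alpha\kappa(A)\le1$, then*

$$\sigma_m(\tilde W)\ge d\,\sigma_m(A)/2.$$

*If moreover the set consists of the $m$ longest rows, then $d\,\sigma_m(A)\ge\sigma_m(W)/(\sqrt n\,\kappa(A))$, and the sine of the largest angle between $\mathrm{span}(\tilde W)$ and $\mathrm{span}(W)$ is at most $4\sqrt{nm}\,\alpha\kappa(A)^2$.*

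*Proof.* The same rows of $\tilde W$ form $D\tilde A$, where $\|\tilde A-A\|\le\alpha\|A\|_F\le\sigma_m(A)/2$. This gives the first claim.

Now take the $m$ longest rows. A unit vector orthogonal to the $m-1$ longest shows that $\sigma_m(W)\le\sqrt n\,d$. Also $\|A^{-1}\|\le\kappa(A)$, because $\|A\|\ge1$. This gives the second claim.

Let $L$ and $\tilde L$ hold the remaining rows, so that $\|L\|_F\le\sqrt n\,d$. The two subspaces are the graphs of $LA^{-1}D^{-1}$ and $\tilde L\tilde A^{-1}D^{-1}$. The sine is at most the norm of the difference of these matrices, which is

$$\big\|\big[(\tilde L-L)+LA^{-1}(A-\tilde A)\big]\tilde A^{-1}D^{-1}\big\|\le2\sqrt n\,\alpha\kappa(A)\big(1+\sqrt m\,\kappa(A)\big).\qquad\square$$

**COROLLARY 4.5.** *Under the assumptions of Theorem 4.3, suppose that either*

(a) *$4k\sqrt m\gamma\,\kappa(W)\le1$, and put $\kappa_*=\kappa(W)$; or*

(b) *$4k\sqrt m\gamma\,\kappa(A)\le1$ for a set of rows as in Lemma 4.4, and put $\kappa_*=\|W\|/(d\,\sigma_m(A))$.*

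*Then*

$$\|I-Q^TQ\|\le2\theta+8\theta^k\kappa_*^2,\qquad\kappa(Q)\le4\max(\theta^{k/2}\kappa_*,1).$$

*If (b) holds for the $m$ longest rows, then $\kappa_*\le\sqrt n\,\kappa(A)\kappa(W)$, and the sine of the largest angle between $\mathrm{span}(Q)$ and $\mathrm{span}(W)$ is at most $8k\sqrt{nm}\,\gamma\kappa(A)^2+3k^2\sqrt m\,\gamma$.*

*Proof.* We have $\sigma_m(\tilde W)\ge\|W\|/(2\kappa_*)$, by Weyl's inequality in case (a) and by Lemma 4.4 in case (b). Insert this in (4.4) and (4.5). The last statement follows from Lemma 4.4 and (4.3). □

Case (a) is the SVQB counterpart of the result of [8]. Case (b) is invariant under row scaling and places no bound on $\kappa(W)$. We next show that the order $1/\epsilon$ allowed for $\kappa(A)$ is the largest possible. The example also shows that the hypothesis on the output in [14, Theorem 4.6] cannot simply be deleted.

**PROPOSITION 4.6.** *Assume rounding to nearest, with inner products accumulated from left to right. There is a constant $c>0$ such that, for small enough $\epsilon$ and every floating point number $0<\delta\le c\epsilon$, all SVQB iterates of*

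$$W=\begin{bmatrix}1&\delta&1\\1&-\delta&1\\0&1&1\end{bmatrix}$$

*are exactly singular, with or without scaling and for every $\theta$. Both $W$ and its row-normalized form have condition number of order $1/\delta$.*

*Proof.* The last claim holds because $\det W=-2\delta$ and $W$ has rank two at $\delta=0$. The computed $S$ is within $O(\epsilon)$ of

$$\begin{bmatrix}2&0&2\\0&1&1\\2&1&3\end{bmatrix}$$

or of its scaling to unit diagonal. For either matrix, an eigenvector with $v_1=0$ has $v_3=0$ by the first equation and then $v_2=0$ by the third. So all eigenvectors have $v_1\ne0$, and in particular the eigenvalues are simple.

Hence the computed $B=\Omega\hat U\Lambda^{-1/2}$ satisfies $|b_{2j}|\le c_1|b_{1j}|$ for all $j$, with an absolute constant $c_1$. For $\delta\le\epsilon/(4c_1)$, both sums $b_{1j}\pm\delta b_{2j}$ are computed as $b_{1j}$. The first two rows of $Q$ are therefore equal, and they remain equal in every later pass. □

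### 4.1. Convergence comparisons.

The third test matrix of [14] is a row of ones above a diagonal matrix with entries below $\epsilon^3$. Its $m$ longest rows, once normalized, are $(1,\dots,1)/\sqrt m$ and $m-1$ coordinate vectors. Thus $\kappa(A)\le\sqrt{6m}$, although $\kappa(W)=2\cdot10^{49}$. The theorems of [7, 8, 11, 17] do not apply to this matrix. Corollary 4.5 shows that the unscaled iteration converges on it, and that the computed basis spans the *exact* range of $W$ up to rounding level.

For the original method, Table 4.3 of [14] reports that the first pass and normalization reduce the condition number to $4\cdot10^{34}$. This gain is much larger than $\sqrt\epsilon$ predicts. It agrees with Theorem 4.1: here $\rho=O(\epsilon)$, and Lemma 4.4 gives $1/s_m=O(\kappa(W))$, so that $\kappa(Q')=O(\epsilon\kappa(W))$.

We do not claim Theorem 4.3 for an iteration that rescales in every pass, because column scaling need not preserve condition (b). For example, the rows $(1,1,0)$, $(0,\delta,\delta)$, $(0,\delta,-\delta)$ have $\kappa(A)$ independent of $\delta$. After the columns are normalized, the last two rows are parallel up to $O(\delta)$.

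## 5. A variant with three synchronization points.

The plain iteration needs a rank condition, and its number of passes grows with $\log\kappa_*$. Both limitations can be removed by giving separate treatment to the $m$ largest rows.

For a nonzero row $i$, let $d_i$ be the largest power of two not exceeding $\max_j|w_{ij}|$, and let $d_i=0$ for a zero row. For notation only, order the rows so that $d_1\ge d_2\ge\cdots$. We assume that $W$ has more than $m$ nonzero rows. Otherwise the first $m$ coordinate vectors already span a space containing its range. Write

$$W=\begin{bmatrix}DA\\L\end{bmatrix},\qquad D=\mathrm{diag}(d_1,\dots,d_m),\qquad d=d_m.$$

The rows of $A$ now have lengths between 1 and $2\sqrt m$, and $\|L\|\le2\sqrt{nm}\,d$.

Let $\theta$ and $\beta$ be the smallest powers of two with $\theta\ge3600m^2\eta$ and $\beta\ge\sqrt{nm}\,\theta$. We shorten very wide gaps between the weights by defining $D'=\mathrm{diag}(d_j')$ through

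$$d_m'=d,\qquad d_j'=d_{j+1}'\min(d_j/d_{j+1},\theta^{-3}).$$

Let $k$ be the least integer with $\theta^{k-3}(d_1'/d)^2\le1$, so that $3\le k\le6m$. All passes below are unscaled.

**ALGORITHM 5.1.** $Q=\mathrm{SVQB3}(W)$

1. Obtain $D$, $A$ and $L^TL$ in one reduction
2. Compute the SVD $A=U_A\Sigma V_A^T$ and set $A'=A+\beta U_AV_A^T$
3. Complete the pass $Y=\mathrm{SVQB}(L)$ and set $R=\Lambda^{1/2}\hat U^T$
4. Apply $k$ passes to the $2m\times m$ matrix $C=\begin{bmatrix}D'A'\\R\end{bmatrix}$, giving $P=\begin{bmatrix}P_1\\P_2\end{bmatrix}$
5. $X=\begin{bmatrix}P_1\\YP_2\end{bmatrix}$
6. $Q=\mathrm{SVQB}(\mathrm{SVQB}(X))$

In step 1, a message holds the $m$ largest rows seen so far, with ties broken by index, and the Gram matrix of the others. Two messages are merged by keeping the $m$ largest rows and adding the outer products of the rejected rows to the sum of the two Gram matrices. The small computations are replicated on all processors, so steps 2–5 need no communication.

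There are thus three synchronization points, each with messages of $O(m^2)$ words. The work consists of three Gram matrices, four products with $m\times m$ matrices, and $O(km^3)$ operations on small matrices. The stacking in steps 3–5 follows TSQR [5].

The use of $D'$ is justified by the next lemma. It is a form of the principle behind the method of weighting [15], that a sufficiently large weight acts like an infinite one.

**LEMMA 5.1.** *Let $Z_1$ have $j$ linearly independent rows and let $t\ge1$. Then*

$$\begin{bmatrix}tZ_1\\Z_2\end{bmatrix}=(I+G)\begin{bmatrix}Z_1\\Z_2\end{bmatrix}T,$$

*where $T$ is nonsingular and $\|G\|\le\|Z_2\|/\sigma_j(Z_1)$.*

*Proof.* Take $T=I+(t-1)Z_1^+Z_1$. Let $G$ be zero except for its $(2,1)$ block, which is $-(1-1/t)Z_2Z_1^+$. The identity follows from $Z_1Z_1^+=I$. □

In the rest of this section, $\lesssim$ and $\gtrsim$ hide absolute constants only.

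**THEOREM 5.2.** *There is an absolute constant $c_0>0$ such that the following holds whenever $nm\theta\le c_0$. For every $W\in\Re^{n\times m}$ with more than $m$ nonzero rows, of any rank and condition number, Algorithm 5.1 computes $Q=(I+F)\tilde WT$, where $T$ is nonsingular and*

$$\|I-Q^TQ\|\lesssim\theta,\qquad\|F\|\lesssim\theta,\qquad r(\tilde W-W)\lesssim\sqrt{nm}\,\theta\;r(W).$$

*Proof.* We follow the steps of the algorithm and then move the errors back to $W$.

*Steps 2 and 3.* Let $U_A,V_A$ denote the exactly orthogonal matrices near the computed singular vectors. The SVD has backward error at most $2mp\epsilon$. The product $U_AV_A^T$ is computed with error at most $(3p+2m^2)\epsilon$, and the addition contributes at most $4m\epsilon$. So $A'$ is within $6m\gamma\le\beta/100$ of $U_A(\Sigma+\beta I)V_A^T$, and

$$\sigma_m(A')\ge0.9\beta,\qquad\|A'-A\|\le1.1\beta,\qquad\|A'\|_F\le3m.$$

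Let $\bar L,U,\Lambda,M,\tau$ belong to the pass in step 3. Lemma 3.1 gives

$$Y=\bar LU\Lambda^{-1/2},\qquad\|Y\|\le2,\qquad\sqrt\tau\,r(Y)\le2r(L),\qquad\tau\lesssim nm\theta d^2\le\beta^2d^2/\theta.\tag{5.1}$$

*Step 4.* Theorem 4.3 applies because $k\le6m$. It gives $P=(I+F_0)\tilde CT_0$ with $\|F_0\|\le\theta$ and

$$\tilde C=\begin{bmatrix}D'\tilde A\\\Lambda^{1/2}U^T(I+E)\end{bmatrix},\qquad\|\tilde A-A'\|\le6km\gamma\le\beta/100,\qquad\|E\|\lesssim k\sqrt m\,\gamma\lesssim\theta.$$

Here $E$ includes the errors made in forming $R$. The two blocks show that

$$\sigma_m(\tilde C)\ge\max(0.8\beta d,\ \sqrt\tau/2).$$

Since $\|C\|\lesssim\sqrt{nm}\,d_1'$, the choice of $k$ gives $\theta^k\|C\|^2/\sigma_m(\tilde C)^2\lesssim\theta$. By (4.5), $\|I-P^TP\|\lesssim\theta$. Hence $\tilde P=\tilde CT_0$ has its singular values in $[1/2,2]$, and

$$\|P-\tilde P\|\lesssim\theta,\qquad\|T_0\|\le4/\sqrt\tau.\tag{5.2}$$

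*Step 5.* Put $J=\mathrm{diag}(I_m,Y)$ and

$$Z=J\tilde C=\begin{bmatrix}D'\tilde A\\\bar L(I+E)\end{bmatrix},\qquad Q_0=ZT_0=J\tilde P,$$

so that $\|Q_0\|\le4$. From $M\preceq\bar L^T\bar L+1.02\tau I$ we get $\tilde C^T\tilde C\preceq Z^TZ+2\tau I$. Therefore

$$H=Q_0^TQ_0+2\tau T_0^TT_0\succeq\tilde P^T\tilde P\succeq I/4.\tag{5.3}$$

The top block of $Z$ gives $T_0^TT_0\preceq(0.8\beta d)^{-2}Q_0^TQ_0$. With (5.1) and (5.3), this yields $\sigma_m(Q_0)\gtrsim\sqrt\theta$. The computed $X$ satisfies $r(X-JP)\lesssim\gamma\,r(J)$. Hence $r(X)\lesssim r(J)$ and, as $\|J\|_F\lesssim\sqrt m$, also $\|X\|\lesssim1$.

*Step 6.* Theorem 4.3 with two passes gives $Q=(I+F_1)\tilde XT_1$, with $\|F_1\|\le\theta$ and $r(\tilde X-X)\le4\gamma\,r(X)$. Let

$$\Delta=\tilde X-Q_0=(\tilde X-X)+(X-JP)+J(P-\tilde P).$$

Then

$$r(\Delta)\lesssim\theta\,r(J),\qquad\|\Delta\|\lesssim\sqrt m\,\gamma+\theta\lesssim\theta.\tag{5.4}$$

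For small $c_0$ it follows that $\sigma_m(\tilde X)\gtrsim\sqrt\theta$. Now (4.5) gives $\|I-Q^TQ\|\lesssim\theta+\theta^2/\theta\lesssim\theta$.

*Backward error.* Apply Lemma 4.2 to $Q_0=ZT_0$ with $K=2\tau I$. By (5.2)–(5.4),

$$\tilde X=(I+F_2)Z'T_0,\qquad Z'=Z+\Delta N,\qquad\|F_2\|\lesssim\theta,\qquad\|N\|\lesssim\sqrt\tau.$$

By (5.1) and (5.4), the row lengths of the lower block of $\Delta N$ are $\lesssim\theta\sqrt\tau\,r(Y)\lesssim\theta\,r(L)$. Its upper block has norm $\lesssim\theta\sqrt\tau\lesssim\sqrt\theta\,\beta d$. For small $c_0$ we thus have

$$Z'=\begin{bmatrix}D'A''\\\tilde L\end{bmatrix},\qquad\sigma_m(A'')\ge\beta/2,\qquad\|A''-A\|\le2\beta,\qquad r(\tilde L-L)\lesssim\theta\,r(L).$$

Let $\tilde W$ be $Z'$ with $D$ in place of $D'$. Then $r(\tilde W-W)\lesssim\beta\,r(W)$, as required.

It remains to pass from $Z'$ to $\tilde W$. For each $j<m$ with $d_j/d_{j+1}>\theta^{-3}$, in increasing order, multiply the first $j$ rows by $\theta^3d_j/d_{j+1}$. Just before this multiplication, the first $j$ rows have $\sigma_j\ge\beta d_j'/2$. The other rows are still those of $Z'$, and form a block of norm $\lesssim\sqrt{nm}\,d_{j+1}'=\sqrt{nm}\,\theta^3d_j'$. So Lemma 5.1 applies with $\|G\|\lesssim\theta^2$.

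There are fewer than $m$ such steps, and they end at $\tilde W$. Hence $Z'=(I+F_3)\tilde WT_3$ with $T_3$ nonsingular and $\|F_3\|\lesssim m\theta^2\lesssim\theta$. The theorem follows with $I+F=(I+F_1)(I+F_2)(I+F_3)$ and $T=T_3T_0T_1$. □

## 6. Conclusions.

The bound of Stathopoulos and Wu is the first case of a law that holds for repeated passes and all condition numbers. With a threshold $\theta$ of order $k^2\epsilon$ and no rescaling, $k$ passes of SVQB are row-wise stable and lose orthogonality by $O(\theta+\theta^k\kappa(\tilde W)^2)$. The restriction to condition numbers below $1/\epsilon$ is needed only for the row-normalized matrix, and there its order is sharp. Treating the $m$ largest rows separately removes that restriction too, with three synchronization points and working precision only.

Our constants are worst-case bounds. Those of section 5 in particular, where $\theta$ is of order $(nm^3+m^{5/2}p)\epsilon$, are too large to serve as practical parameter choices, and we report no new experiments. A row-wise analysis of the two-phase GS-SVQB iteration of [14] remains open.
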